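# On Learning from Average Ratings Without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average rating reflects both the quality of a product and the tastes of its buyers. Besbes and Scarsini (2018) showed that customers who see only this average can learn the quality when tastes have a decreasing mean residual lifetime, and bounded the welfare loss of $N$ customers by order $\sqrt N$. We remove the shape restriction by letting each customer know her position in the sequence. We assume that tastes have a known continuous density on a bounded interval and that even the worst product has buyers. We construct a non-Bayesian rule whose quality estimates converge almost surely, outside a deterministic set of positions of density zero. Up to logarithmic factors, its loss is $O(N^{2/3})$ at every quality, and $O(N^{1/3})$ whenever the indifferent taste is interior and has positive density. This holds even if better products have lower long-run ratings, or if all products have the same one. In the latter case, every rule using the same information loses at least order $N^{1/3}$ at some quality, so the exponent $1/3$ cannot be improved.

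**Keywords:** online reviews • selection bias • social learning • limited memory • minimax loss

## 1. Introduction

### 1.1. Motivation

A better product gives each buyer more satisfaction, but it also attracts buyers who are less inclined to like it. The second effect can cancel or outweigh the first. For example, a mediocre product bought only by enthusiasts may be rated above a good product with a broad audience.

Besbes and Scarsini (2018, Theorem 3) study customers who see only the average rating. Their condition on tastes makes the long-run rating increasing in quality, so customers can learn by inverting this relation. They also ask how little information suffices for social learning.

Without their condition there is an apparent obstruction. If almost all customers decide correctly, the average converges to the rating that fully informed customers would produce, and that rating may be the same for all qualities. We show that learning is nevertheless possible, and we determine the exponent of its worst-case cost when marginal customers have positive density.

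### 1.2. Why the Position

We give each customer one additional piece of information: her position $n$. It is a deterministic date and reveals nothing about earlier reviews or how many there were. It allows customers to follow a common schedule under which the meaning of a given average changes over time. Proposition 1(b) shows that, without it, almost everywhere continuous threshold rules fail whenever the long-run rating decreases on an interval of qualities.

### 1.3. Main Contributions

Theorem 1 gives a horizon-free rule that learns for every known continuous taste density on a bounded interval, provided the lowest quality has buyers. Its estimates converge almost surely outside a set of positions of density zero, and its loss is sublinear at every quality. If the indifferent taste is interior and has positive density, the loss is $O(N^{1/3}\log^{16}N)$.

Theorem 2 gives a lower bound of order $N^{1/3}$ when the long-run rating is constant on an interval. It covers all rules based on the average, the position, and the customer's own taste. Thus, over distributions with a positive density of marginal customers, the worst-case exponent is exactly $1/3$.

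Like the rule of Besbes and Scarsini, ours must be followed by everyone and is not claimed to be an equilibrium. It is much more elaborate than theirs and occasionally asks customers to abstain.

### 1.4. Literature Review

The model, the loss, and the closest result are those of Besbes and Scarsini (2018). Crapis et al. (2017) and Ifrach et al. (2019) study learning from likes and dislikes. Acemoglu et al. (2022) consider Bayesian customers, a binary quality, and finitely many grades. They obtain complete learning from summary statistics under a separation condition and characterize its speed. Here quality is continuous and no separation is assumed. Chen et al. (2021) characterize the bias that arises when customers take the average at face value. Boursier et al. (2020) bound losses when quality may change and the whole review history is visible.

The idea that a schedule can compensate for limited memory goes back to Cover (1969). Hellman and Cover (1970) establish the limits of time-invariant rules. Drakopoulos et al. (2013) design position-dependent rules that learn a binary state from the last two decisions, although equilibrium play does not. In those models an agent chooses what is stored. Here she can only decide whether to add a noisy review to an average.

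We use several standard tools: a drift estimate in the style of Hajek (1982), odd–even transposition sorting (Knuth 1998), the block factorization of banded permutations (Lindner and Strang 2013), and Lindeberg's replacement method.

### 1.5. Organization of the Paper

The model appears in Section 2. Section 3 treats rules that ignore the position, and Section 4 presents the main results. Section 5 lists open questions. The appendix contains the proofs.

## 2. The Model

### 2.1. Utility Model

A product has unknown quality $Q\in[\underline q,\bar q]$, where $\underline q<\bar q$. Customer $n$ obtains $\tau$ if she does not buy. If she buys, she obtains
$$Y_n=Q+\varepsilon_n+\Theta_n$$
and posts this number as her review.

Given $Q$, the shocks $\varepsilon_n$ are i.i.d., centered, and confined to a fixed bounded interval. The tastes $\Theta_n$ are i.i.d., centered, bounded, and independent of $Q$ and the shocks. A customer knows her taste before deciding. All results are conditional on $Q=q$.

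Define
$$p(q)=\mathbb P\{\Theta\ge\tau-q\},\qquad m(q)=\mathbb E[\Theta\mid\Theta\ge\tau-q],\qquad \psi(q)=q+m(q).$$
Thus $\psi(q)$ is the long-run rating produced by fully informed customers.

### 2.2. Information Structure and Purchasing Decisions

Let $Z_n\in\{0,1\}$ be the decision of customer $n$, and put
$$B_n=\sum_{i\le n}Z_i,\qquad \bar X_n=\frac1{B_n}\sum_{i\le n}Z_iY_i,$$
with $\bar X_n=*$ if $B_n=0$. A *rule* specifies the probability that customer $n$ buys as a measurable function of $(n,\bar X_{n-1},\Theta_n)$. The count $B_{n-1}$ is not observed.

The fully informed decision is $Z_n^*=\mathbb 1\{q+\Theta_n\ge\tau\}$, and the welfare loss is
$$\mathscr L_q(N)=\sum_{n=1}^N\mathbb E\big[(q+\Theta_n-\tau)(Z_n^*-Z_n)\big].$$

### 2.3. Assumptions

**Assumption 1.** *The taste $\Theta$ has a density $f$ that is continuous on the convex hull $[\underline\theta,\bar\theta]$ of its support, and $p(\underline q)>0$.*

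This is weaker than Assumption 1 of Besbes and Scarsini. Their Assumption 2, that $\mathbb E[\Theta-t\mid\Theta>t]$ decreases in $t$, makes $\psi$ increasing. We do not impose it.

Call a quality $q$ *regular* if $\tau-q\in(\underline\theta,\bar\theta)$ and $f(\tau-q)>0$.

## 3. Inference with the Average Alone

A *stationary threshold rule* has the form $Z_n=\mathbb 1\{h(\bar X_{n-1})+\Theta_n\ge\tau\}$ for a Borel function $h$. In the rule of Besbes and Scarsini, $h$ projects the average onto $\psi([\underline q,\bar q])$ and then applies $\psi^{-1}$, with $h(*)\in[\underline q,\bar q]$.

**Proposition 1** (Stationary Rules). *Suppose that Assumption 1 holds.*

(a) *If the slope of $\psi$ is bounded below by a positive constant on $[\underline q,\bar q]$, then the rule of Besbes and Scarsini satisfies $\mathscr L_q(N)=O(\log N)$, uniformly in $q$.*

(b) *Suppose that $\psi$ is strictly decreasing on a nonempty open interval $J\subset[\underline q,\bar q]$. Then every stationary threshold rule with almost everywhere continuous $h$ satisfies $\limsup_N\mathscr L_q(N)/N>0$ for some $q\in J$.*

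The slope condition in (a) is the one used in the original proof of the $\sqrt N$ bound. Part (a) is a routine sharpening of that proof, and it shows that the original rule is preferable in this case. Part (b) says that inversion cannot be extended to decreasing ratings, because the correct limit then repels the average.

## 4. Inference with the Average and the Position

### 4.1. Learning Without a Shape Restriction

**Theorem 1** (Scheduled Rule). *Suppose that Assumption 1 holds. There exist a deterministic rule, estimates $\hat q_n$ depending only on $(n,\bar X_{n-1})$, a constant $C$, and a deterministic set $\mathcal N\subset\mathbb N$ with $|\mathcal N\cap[1,N]|=O(N/\log N)$, such that the following hold for every $q\in[\underline q,\bar q]$.*

(a) *Almost surely, $|\hat q_n-q|\le Cn^{-1/3}\log^5n$ for all sufficiently large $n\notin\mathcal N$.*

(b) *For all $N\ge2$, $\mathscr L_q(N)\le CN^{2/3}\log^8N$.*

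(c) *If $q$ is regular, then for all $N\ge2$,*
$$\mathscr L_q(N)\le C_q\,N^{1/3}\log^{16}N,$$
*where $C_q$ is bounded on compact sets of regular qualities.*

The rule uses $f$, $\tau$, and bounds on the quality and the shocks. It needs neither a prior, nor the law of the shocks, nor a horizon.

The proof uses the average as a memory. Around date $n$, each point $v$ of a quality grid of mesh roughly $n^{-1/3}$ is assigned its own location near $\psi(v)$. Small changes in who buys keep the average at a location whose label is close to $q$. Customers can therefore read the quality even when $\psi$ is not injective.

The main difficulty is refining the grid. Locations must then pass one another on the line without their labels being confused. Abstention makes this possible, since it freezes the average exactly. Under one hypothesis the average is frozen in a very thin set, and under the other it is pushed across that set. A statistical test detects failed crossings, which are then repeated. A final procedure recovers from arbitrary earlier errors.

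### 4.2. A Limit for All Rules

**Theorem 2** (Lower Bound). *Suppose that Assumption 1 holds and that $\psi$ is constant on an interval $J\subset[\underline q,\bar q]$ of positive length. There is $c>0$ such that, for all large $N$, every rule satisfies*
$$\sup_{q\in J}\mathscr L_q(N)\ge cN^{1/3}.$$
*The rule may be randomized and may depend on $N$.*

For an example, let $f$ decay exponentially on a neighborhood of $[\tau-\bar q,\tau-\underline q]$, and replace the remaining upper tail by a bounded one with the same mass and mean. Then $\psi$ is constant and all qualities are regular. Theorems 1 and 2 show that the minimax loss in this market is $N^{1/3+o(1)}$.

The exponent has a simple interpretation. A loss of $\epsilon^2$ per customer confines the average to an interval of length about $\epsilon$. That interval must accommodate $1/\epsilon$ labels, and review noise forces each label to occupy a length of about $1/(N\epsilon)$. Hence $\epsilon^3$ is at least of order $1/N$.

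## 5. Extensions and Conclusions

**Rates.** We have not closed the logarithmic gap between Theorems 1(c) and 2. We also do not know the best exponent at qualities that are not regular, or whether the set $\mathcal N$ is needed.

**Information and incentives.** Our rule uses the exact average and the cooperation of all customers. It shows what the average can convey, rather than how customers behave. Natural next questions concern rounded averages, incentive constraints, and customers who know the number of reviews instead of their position.

## Appendix. Proofs

**Preliminaries.** Let $\mathscr F_n$ contain everything that has happened up to customer $n$. Constants $c,C>0$ may change from line to line and depend only on the primitives, unless a dependence on $q$ is indicated. For $A\subset\mathbb R$ write $P(A)=\mathbb P\{\Theta\in A\}$.

*Acceptance sets.* For $\mu\in[0,\bar\theta)$, let $A_\mu$ be the largest upper half-line on which $\Theta$ has conditional mean $\mu$, with $A_0=\mathbb R$. For $\mu\in(\underline\theta,0)$, use lower half-lines instead. Up to a null set, fully informed customers buy when $\Theta\in A_{m(q)}$.

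Fix $\gamma>0$ such that
$$\mathcal M=[m(\bar q)-\gamma,\ m(\underline q)+\gamma]\subset(\underline\theta,\bar\theta).$$
There is $p_0>0$ with $P(A_\mu)\ge p_0$ for all $\mu\in\mathcal M$. By uniform continuity of $f$,
$$\text{each }A_\mu,\ \mu\in\mathcal M,\text{ contains an interval of length }c\text{ on which }f\ge c.\tag{A.1}$$

If $A\subset A'$ are half-lines with conditional means $\mu,\mu'$, then
$$|\mu-\mu'|=\frac{P(A'\setminus A)}{P(A')}\,\big|\mu-\mathbb E[\Theta\mid\Theta\in A'\setminus A]\big|.$$
The last factor lies between $P(A)/(2\|f\|_\infty)$ and $\bar\theta-\underline\theta$. Hence, for $\mu,\mu'\in\mathcal M$ of the same sign,
$$c|\mu-\mu'|\le P(A_\mu\triangle A_{\mu'})\le C|\mu-\mu'|.\tag{A.2}$$
The upper bound extends to opposite signs by passing through $A_0$. Note also that $\psi$ is Lipschitz on $[\underline q,\bar q]$.

A customer who buys when $\Theta\in A_\mu$, with $\mu\in\mathcal M$ and $e=|\mu-m(q)|$, therefore loses at most
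$$Ce\ \text{ for every }q,\qquad C_qe^2\ \text{ for regular }q.\tag{A.3}$$
For the second bound, regularity gives $m(q)>0$. For small $e$, the set $A_\mu$ is then an upper half-line whose endpoint is within $C_qe$ of $\tau-q$. For larger $e$ the first bound suffices. This argument is uniform on compact sets of regular qualities.

*Consequences of a small loss.* For any rule, put $d_n=\mathbb P\{Z_n\ne Z_n^*\mid\mathscr F_{n-1}\}$. A mistake costs $|q+\Theta_n-\tau|$, so the conditional loss is at least $d_n^2/(4\|f\|_\infty)$. By the Cauchy–Schwarz inequality,
$$\sum_{n\le N}\mathbb Ed_n\le C\sqrt{N\mathscr L_q(N)}.\tag{A.4}$$

Put $S_n=\sum_{i\le n}Z_i(Y_i-\psi(q))$, so that $\bar X_n=\psi(q)+S_n/B_n$. Replacing $Z_i$ by $Z_i^*$ turns $S_n$ and $B_n-np(q)$ into sums of bounded centered i.i.d. variables. Thus, for $n\le N$,
$$\mathbb E|S_n|+\mathbb E|B_n-np(q)|\le C\sqrt N+C\sqrt{N\mathscr L_q(N)}.\tag{A.5}$$

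### Proof of Proposition 1

Let $x_k$ be the average of the first $k$ reviews. The increment $x_{k+1}-x_k$ is bounded by $C/(k+1)$. Its conditional mean is $g(x_k)/(k+1)$, where $g(x)=q+m(h(x))-x$.

(a) As Besbes and Scarsini observe, $m\circ h$ is nonincreasing, so $(x-\psi(q))g(x)\le-(x-\psi(q))^2$. Hence $v_k=\mathbb E(x_k-\psi(q))^2$ satisfies
$$v_{k+1}\le\Big(1-\frac2{k+1}\Big)v_k+\frac C{(k+1)^2},$$
which gives $v_k\le C/k$.

A customer who sees $x_k$ loses at most $\|f\|_\infty(h(x_k)-q)^2/2$, and $h$ is Lipschitz. The conditional mean number of such customers is at most $1/p(\underline q)$. Summing over $k\le N$ proves the claim.

(b) Suppose that $\mathscr L_q(N)=o(N)$ for all $q\in J$. By (A.5), $\bar X_n\to\psi(q)$ in probability and there are almost surely infinitely many reviews. By (A.4), $p(h(\bar X_n))\to p(q)$ in probability along a subsequence.

On $J$ the function $m$ is strictly decreasing, so $p$ is strictly increasing. Therefore $h=\psi^{-1}$ at every continuity point of $h$ in $\psi(J)$. Each $x_k$ has a density, so almost surely $g(x_k)=q-\psi^{-1}(x_k)$ whenever $x_k\in\psi(J)$.

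Fix $q\in J$ and $r>0$ with $[\psi(q)-r,\psi(q)+r]\subset\psi(J)$, and put $U_k=x_k-\psi(q)$. While $|U_k|\le r$, the drift has the sign of $U_k$. Choose $k_0$ so large that later increments are smaller than $r/4$ and that, after any stopping time beyond $k_0$, the martingale part of $U$ oscillates by less than $r/4$ with conditional probability at least $1/2$. Doob's inequality permits this choice.

If $|U_k|>r$ at some $k\ge k_0$, then with conditional probability at least $1/2$ it stays above $r/2$ forever. Convergence in probability thus forces $|U_k|\le r$ almost surely for all $k\ge k_0$. But then $|U_k|$ is a bounded submartingale whose limit has mean at least $\mathbb E|U_{k_0}|>0$, a contradiction. ∎

### Proof of Theorem 1

Steps 1–3 build a procedure that exchanges two labels. Step 4 uses it to refine the quality grid, and Step 5 recovers from errors. All schedules are fixed in advance, so each decision depends only on the date, the average, and the customer's taste.

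**Step 0. Epochs and controls.** Let $R$ be the length of an interval containing all possible reviews and $\psi([\underline q,\bar q])$. Fix an even integer $\Lambda$ with $\log\Lambda\ge2+8R/(p_0\gamma)$. The *epochs* are $(T,\Lambda T]$, with $T=\Lambda^k$.

Everyone buys when there is no review, and also in the finitely many epochs where $T$ is too small for the estimates below. Otherwise, a customer either uses some $A_\mu$ with $\mu\in\mathcal M$ or abstains. Put $e_n=|\mu-m(q)|$ when she uses $A_\mu$, and $e_n=1$ in all other cases. The *cost* of a set of dates is $\sum e_n^2$.

Within an epoch, set
$$L=\lceil\log T\rceil,\qquad \delta=\frac{\bar q-\underline q}{\lceil T^{1/3}L^{-5}\rceil},\qquad W=\frac{L^{13}}\delta,\qquad \bar u=L^3\delta.$$
Thus $\delta^3T\asymp L^{15}$. The *state* is $s_n=T\bar X_n$.

The *labels* are the $K=O(1/\delta)$ points of $(\underline q+\delta\mathbb Z)\cap[\underline q,\bar q]$. A label *fits* if it is within $3\delta/4$ of $q$. A set of labels fits if one of its members does. Give the labels distinct *homes*
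$$z_v\in LW\mathbb Z,\qquad |z_v-T\psi(v)|\le\delta T.$$
This can be done greedily, since each label has order $L/\delta$ candidates. The state is *settled* if $|s-z_v|\le2L^3/\delta$ for some $v$ with $|q-v|\le5\delta$.

Through Step 5, assume that $B_T\ge p_0T/4$. Then $|s_n-s_{n-1}|\le D:=4R/p_0$, and under $A_\mu$,
$$\mathbb E[s_n-s_{n-1}\mid\mathscr F_{n-1}]=\omega_n(q+\mu-\bar X_{n-1}),\qquad \frac{p_0T}n\le\omega_n\le\frac4{p_0},\tag{A.6}$$
where $\omega_n=TP(A_\mu)/(B_{n-1}+1)$. We use two kinds of control.

- *Pivot $y$.* Take $\mu$ to be the projection of $\bar X_{n-1}-y$ onto $\mathcal M$. Whenever we analyze a pivot, it lies within $o(1)$ of the convex hull of some labels $v$ that all satisfy $|\bar X_{n-1}-\psi(v)|=O(\delta)$. The projection is then inactive, and the drift is $\omega_n(q-y)$. If one of these labels is within $O(\delta)$ of $q$, then $e_n\le|q-y|+O(\delta)$.
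- *Push up.* Take $\mu=\max\mathcal M$. This is *effective* where $s/T\le\psi(q)+\gamma/2$. There the drift is at least $p_0\gamma T/(2n)$. Pushing down is symmetric.

Operations run in parallel on disjoint intervals of the state axis, called *windows*. Customers abstain wherever nothing is prescribed.

An event holds *with overwhelming probability* (w.o.p.) if, conditionally on the past, it fails with probability at most $e^{-cL^2}$ for large $T$. Polynomially many such events hold together w.o.p. By Azuma's inequality, w.o.p.
$$\text{the martingale part of }s\text{ changes by at most }L\sqrt t\text{ over every stretch of }t\text{ dates.}\tag{A.7}$$

**Lemma 1.** *Suppose that, before a stopping time, an adapted process $U$ has increments bounded by $C$ and drift at most $-\lambda$ whenever $U>C$, where $0<\lambda\le1$. Then w.o.p., at all dates $t$ up to that time and within the epoch,*
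$$U_t\le(U_0-\lambda t/2)^++L^2/\lambda.$$

*Proof.* The analogue of (A.7) holds for $U$, and $L\sqrt t\le\lambda t/2+L^2/(2\lambda)$. Apply this from the date following the last visit to $(-\infty,C]$, or from the start if there was no such visit. ∎

**Step 1. Moves.** A *berth* is a closed interval, possibly a point, carrying a set $V$ of labels. A *move* of scale $d$ and strength $u=o(1)$ lasts $\lceil L^2d/u\rceil$ dates. During it, the endpoints of the berths in a window travel linearly over distances $O(d)$. A move may be prolonged with the berths at rest.

Each customer finds the nearest berth. She uses the pivot $\min V-\delta-u$ if the state is below its midpoint, and $\max V+\delta+u$ otherwise.

**Lemma 2.** *Let $\rho=L^3/u$ and $r=O(d)$. Let $\mathcal K$ be a collection of fitting berths that stay more than $2(r+\rho)$ from all other berths and from the ends of the window. If the state starts within $r$ of $\bigcup\mathcal K$, then w.o.p. it stays within $r+\rho$ of this union and ends within $\rho$ of it. Meanwhile $e_n=O(\operatorname{diam}V+u+\delta)$, where $V$ labels the nearest berth.*

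*Proof.* Let $U$ be the distance to the union, stopped when it exceeds $r+\rho$. Until then, the nearest berth belongs to $\mathcal K$. By (A.6), the drift toward that berth is at least $cu$, whereas its endpoints have speed $O(u/L^2)$. Apply Lemma 1 with $\lambda=cu/2$. ∎

**Step 2. Splits and passes.** In Steps 2 and 3, positions are measured from the center of the window.

Let $V=V^-\cup V^+$, with $\Delta=\min V^+-\max V^->0$ and $\operatorname{diam}V=O(\Delta)$. Put $w=L^7/\Delta$. A *split* has two parts.

1. For $\lceil L^6/\Delta^2\rceil$ dates, use the pivot $y=(\max V^-+\min V^+)/2$ on $[-2w,2w]$.
2. Make a move of scale $w$ and strength $\Delta/L$. It shrinks $[-w,-L^5/\Delta]$, labeled $V^-$, to the point $-3w$. It shrinks $[L^5/\Delta,w]$, labeled $V^+$, to the point $0$.

**Lemma 3.** *Suppose that $V$ fits and that initially $|s|\le L^4/\Delta$. Then w.o.p. the state ends within $L^4/\Delta$ of one of these two berths, and that berth fits. The split lasts $O(L^{10}/\Delta^2)$ dates, with $e_n=O(\Delta)$.*

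*Proof.* By (A.6) and (A.7), $|s|=O(L^6/\Delta)<w$ throughout the first part. If both sets fit, apply Lemma 2 to both berths, with $r=L^5/\Delta$.

Suppose that only $V^+$ fits. Then $q-y\ge\Delta/8$. For $\Delta\ge2\delta$, this follows from $q\ge\min V^+-3\delta/4$. For $\Delta=\delta$, it follows from $q>\max V^-+3\delta/4$. The accumulated drift is thus at least $cL^6/\Delta$, while the noise is $O(L^4/\Delta)$. The first part therefore ends inside the upper berth, and Lemma 2 applies with $r=0$. The remaining case is symmetric. ∎

A split always places the higher labels above the lower ones. The next operation allows this order to be reversed. For $cL^7\le w\le L^7/\delta$, let
$$F=\{s\in[-w,w]:\ Ls-\lfloor Ls\rfloor<1/(Lw)\}.$$
An upward *pass* of scale $w$ with resident label $v$ also has two parts.

1. For $\lceil L^3w\rceil$ dates, use the pivot $v$ on $[-w,w]\setminus F$.
2. For $\lceil Lw\rceil$ dates, push up on $[-6w,5w]\setminus F$.

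In each part, customers abstain on the rest of the window. A downward pass is the mirror image.

**Lemma 4.** (i) *If $|q-v|\le5\delta$ and initially $|s|\le w/4$, then w.o.p. the state ends in $F\cap[-w/2,w/2]$.*

(ii) *Suppose that the push is effective on $[-6w,5w]$ and that initially $|s|\le5w$. Then w.o.p. the state ends in $F\cup(5w,5w+D]$. If also $|s|>w$ initially, it ends above $5w$ with probability at least $1/2$.*

*Proof.* Given the past and the shock, the state after a purchase is an affine function of $\Theta$, with slope between $1/\Lambda$ and $4/p_0$. The set $F$ has period $1/L$ and relative measure $1/(Lw)$. Since $f$ is bounded, each customer who uses an acceptance set sends the state into $F$ with probability at most $C/(Lw)$. By (A.1), this probability is at least $c/(Lw)$ when $|s|\le w-D$.

(i) The displacement in the first part is $O(\delta L^3w+L\sqrt{L^3w})=o(w)$ by (A.7). The probability of staying in $[-w/2,w/2]$ and missing $F$ throughout is at most $e^{-cL^2}$. Once in $F$, the state is frozen.

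(ii) The first part keeps the state in $[-5w,5w]$ and does not move it if $|s|>w$. In the second part, (A.7) shows that the state falls by at most $O(L^2)$. It also shows that the state exceeds $5w$ within $Cw$ dates unless it enters $F$. Starting outside $F$, the probability of entering it during these dates is $O(1/L)$. ∎

**Step 3. Exchanges.** The points of $W\mathbb Z$ are *slots*, and each owns the interval of length $W$ centered on it. A *token* is a point berth with one label, resting at a slot with strength $\bar u$. The state *rides* a token if it is within $1/\delta$ of the slot and the label fits.

**Lemma 5.** *Consider tokens in adjacent slots, each within $O(\delta T)$ of its home, with labels $a<b$. Put $\Delta=b-a$. They can be exchanged in $O(L^{12}/\delta^2)$ dates, inside the window owned by the two slots, with the following guarantee. If the state rides one of them initially, then w.o.p. it rides one of them at the end, and the cost is $O(\bar u^2)$ per date plus $O(L^{12}/\Delta)$.*

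*Proof.* Let $w=L^7/\Delta$. We bring the tokens together, put them in the required order, and take them apart.

*Approach.* Move the berths from $\pm W/2$ to $\pm L^7/\delta$, at scale $W$ and strength $\bar u$. Then reduce their half-distance $d$ to $w$ in $O(L)$ moves. Each divides $d$ by at most two and has scale $d$ and strength $L^6/d$. In all these moves, $r+\rho$ is $O(L^{-3})$ times the distance between the berths, so Lemma 2 applies.

Replace both berths by $[-2w,2w]$, labeled $\{a,b\}$, and shrink it to $0$. This move and the remaining moves before the retreat have scale $w$ and strength $\Delta/L$.

*Ordering.* If $a$ must end below $b$, perform one split. Otherwise, add a berth labeled $a$ at $6w$, which rests there during splits, and repeat the following $L^2$ times.

1. Split the central berth, placing $a$ at $-3w$ and $b$ at $0$.
2. Perform an upward pass of scale $w$ with resident label $b$.
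3. Shrink $[-w,w]$, labeled $\{a,b\}$, to $0$, and shrink $[5w,7w]$, labeled $a$, to $6w$.

The push is effective because $|s/T-\psi(q)|=O(\delta)$ in the original coordinates. By Lemmas 2–4, w.o.p. each repetition ends near $0$ or near $6w$. The state reaches $6w$ only if $a$ fits, and it then stays there.

If $b$ does not fit, each repetition that starts near $0$ sends the state to $-3w$, from where it passes with probability at least $1/2$. In that case it ends near $6w$ w.o.p. We may therefore relabel the central berth $b$, which puts $b$ below $a$.

*Retreat.* Move the two berths to $\pm w$, preserving their order. Then undo the halving moves and the initial move in reverse order, with the same scales and strengths. Lemma 2 applies as before, and the final radius is $L^3/\bar u=1/\delta$.

*Time and cost.* The two outer moves last $O(L^{12}/\delta^2)$ dates, with $e_n=O(\bar u)$. Each halving or doubling move lasts $O(L^{10}/\delta^2)$ dates and costs $O(L^8)$ beyond $O(\delta^2)$ per date. The $O(L^2)$ inner moves and splits last $O(L^{12}/\Delta^2)$ dates in total, with $e_n=O(\Delta)$, so they cost $O(L^{12})$. The passes last $O(L^5w)=O(L^{12}/\Delta)$ dates in total, with $e_n=O(1)$. ∎

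**Step 4. Routing to the new homes.** Each epoch opens with a routing phase of $O(T/L)$ dates. Suppose that the state was settled at the end of the preceding epoch. We show that w.o.p. it ends within $1/\delta$ of a fitting new home, at cost $O(L^{16}T^{1/3})$.

*Refinement.* In the new units, the old homes are at least $LW$ apart, and the state is within $O(L^3/\delta)$ of one of them. Let $\delta'\asymp\delta$ be the old mesh. At each old home, place a berth carrying all new labels within $5\delta'+\delta$ of the old label. These are $O(1)$ consecutive labels, and the berth at the occupied home fits.

Move each berth to the nearest slot. Split off its lowest label, return that label to the slot, and move the remaining labels to the next slot up. Repeat until only tokens remain. The moves between splits have scale $W$ and strength $\bar u$. By Lemmas 2 and 3, this takes $O(L^{12}/\delta^2)$ dates with $e_n=O(\bar u)$, and w.o.p. the state then rides a token.

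Each label now has $O(1)$ tokens. Assign them distinct target slots within $O(W)$ of its new home. Since $\psi$ is Lipschitz, each token must travel at most
$$H=\lceil C\delta T/W\rceil\asymp L^2/\delta$$
slots. Match the initially empty slots with the finally empty ones in increasing order, fixing those far to the left. An empty slot moves by at most the number of tokens, which is less than $H$. We obtain a finitely supported permutation with displacement at most $H$.

*Sorting.* Odd–even transposition sorts any $j$ items on a line in $j$ rounds of disjoint adjacent exchanges, without exchanging a pair twice (Knuth 1998, Section 5.3.4, Exercise 37). Divide the slots into blocks of length $2H$ and sort each block by target.

All items to the left of a block have targets to the left of its midpoint, and symmetrically on the right. By counting, exactly $H$ items of the block have targets to the left of its midpoint. After the first sort, no item therefore needs to cross a midpoint. Sorting the blocks between consecutive midpoints completes the permutation.

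This uses $4H$ rounds, exchanges each pair at most twice, and keeps every token within $O(\delta T)$ of its home. Implement the exchanges by Lemma 5. An exchange with an empty slot is a single move of scale $W$ and strength $\bar u$. An exchange of equal labels requires no action. Prolong the final moves so that every round has the same length $O(L^{12}/\delta^2)$.

Finally, move all tokens of each label to its home, at scale $W$ and strength $\bar u$. Lemma 2 allows these berths to merge, because they carry the same label.

*Time and cost.* The total duration is $O(HL^{12}/\delta^2)=O(T/L)$. Only $O(1)$ tokens fit, and each is exchanged $O(1)$ times with tokens at any given label distance $j\delta$. Hence the cost is at most
$$C\bar u^2T+C\sum_{j=1}^K\frac{L^{12}}{j\delta}=O(L^{16}T^{1/3}).$$

**Step 5. Recovery.** Routing is followed by two sweeps. We show that they leave the state settled w.o.p., *whatever its position after routing*. From now on, $w=L^7/\delta$ and $t_0=\lceil Lw/\delta\rceil$.

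*Holds.* For $w\le r\le4w$ and $2\delta\le\alpha\le6\delta$, the operation $\mathrm{Hold}(r,\alpha)$ at $z_v$ uses the pivot $v-\alpha$ on $[z_v-r,z_v)$ and the pivot $v+\alpha$ on $[z_v,z_v+r]$. Customers abstain outside this interval. The following hold w.o.p.

- (H1) Suppose that $|q-v|\le\alpha-\delta$ and that initially $|s-z_v|\le r-w/2$. Then this distance never exceeds its initial value by more than $L^3/\delta$, and it is at most $L^3/\delta$ after $t_0$ dates.
- (H2) If $|q-v|\ge\alpha+\delta$, then $|s-z_v|>r$ after $t_0$ dates.

Property (H1) follows from Lemma 1. In (H2), the drift has constant sign and magnitude at least $c\delta$ until the state exits, so (A.7) applies.

*Filters.* An upward *filter* at $z_v$, with tolerance $\beta\in\{\delta,3\delta\}$, consists of the following operations. Every hold lasts $t_0$ dates.

1. Perform $\mathrm{Hold}(4w,\beta+\delta)$.
2. Repeat $L^2$ times: $\mathrm{Hold}(w,\beta+\delta)$, followed by an upward pass of scale $w$ with resident label $v$.
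3. Perform $\mathrm{Hold}(2w,6\delta)$.

The filter *captures* the state if it ends within $L^3/\delta$ of $z_v$ and $|q-v|\le\beta+2\delta$. The following hold w.o.p.

- (F1) If $|q-v|\le\beta$ and the state starts within $3w$ of $z_v$, it is captured.
- (F2) If the push is effective and the state starts within $5w$ of $z_v$, it is captured or ends above $z_v+5w$.

Property (F1) follows by alternating (H1) and Lemma 4(i). For (F2), first suppose that $|q-v|>\beta+2\delta$. By (H2), every pass starts outside $[z_v-w,z_v+w]$. By Lemma 4(ii), one of the $L^2$ passes succeeds w.o.p. Suppose instead that $|q-v|\le\beta+2\delta\le5\delta$. The last pass leaves the state above $z_v+5w$ or in $z_v+F$. In the latter case, the final hold captures it by (H1). Downward filters are symmetric.

*Sweeps.* Order the homes as $z_1<\dots<z_K$. During both sweeps, $\mathrm{Hold}(w,6\delta)$ runs at every home that is not being filtered. By (H1), it keeps a captured state settled.

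The upward sweep has stages $i=1,\dots,K$. Put $z_0=-\infty$ and $g_i=z_i-z_{i-1}$, except that $g_1$ is the distance from $z_1$ to the lowest possible state. Stage $i$ first pushes up on $(z_{i-1}+2w,\,z_i-2w)$, until the dates used satisfy
$$\sum_n\frac Tn\ge\frac{4(g_i+w)}{p_0\gamma}.\tag{A.8}$$
It then applies an upward filter at $z_i$ with tolerance $\delta$. The downward sweep comes next. It is the mirror image, with tolerance $3\delta$.

Choose a home $z_j$ whose label fits. Pushing up is effective below $z_j+6w$, and pushing down is effective above $z_j-6w$. We claim that after upward stage $i\le j$, w.o.p. the state has been captured or lies above $z_i+5w$.

By induction, an uncaptured state begins stage $i$ above $z_{i-1}+5w$. Suppose that it is below $z_i-2w$. By (A.7), until it leaves the pushing interval its displacement is at least
$$\frac{p_0\gamma}4\sum_n\frac Tn-O(L^2).$$
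It therefore cannot leave at the bottom, and by (A.8) it stops in $[z_i-2w,\,z_i-2w+D]$. A state that begins in $[z_i-2w,\,z_i+5w]$ stays in that interval until the filter starts. In both cases (F2) applies. A state above $z_i+5w$ can move only near higher homes, so it stays above $z_i+5w$. This proves the claim.

A state captured during these stages has $|q-v|\le3\delta$, so the downward sweep retains it by (F1).

Otherwise, the state lies above $z_j+5w$ after upward stage $j$. From then until the downward filter at $z_j$, customers abstain on $(z_j+w,z_j+2w]$. Since $D<w$, the state remains above $z_j+w$. The mirror image of the preceding induction shows that it is either captured at a higher home or brought within $2w$ of $z_j$. In the latter case, (F1) captures it. The state is therefore settled after the two sweeps.

*Time and cost.* The filters take $O(KL^2t_0)=O(T/L^5)$ dates. Also, $\sum_i(g_i+w)\le(R+o(1))T$. By (A.8), the sum of $1/n$ over routing and both sweeps is at most $8R/(p_0\gamma)+o(1)$. By the choice of $\Lambda$, they end before date $\Lambda T/2$.

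If routing ended at a fitting home, then w.o.p. the state stays within $w$ of that home throughout the sweeps, by (H1) and Lemma 4(i). We then have $e_n=O(\delta)$, except during the passes at that home, which occupy $O(L^{12}/\delta)$ dates.

**Step 6. Conclusion.** For the rest of the epoch, each customer finds the nearest home $z_v$. She uses the pivot $v-6\delta$ below it and $v+6\delta$ otherwise. Near each home this continues the hold, so a captured state remains settled w.o.p.

Moreover, each of these customers buys with probability at least $p_0$, regardless of the past. Hence $B_{\Lambda T}\ge p_0\Lambda T/4$ w.o.p., without any assumption on $B_T$.

It follows that, w.o.p., both a given epoch and its predecessor start with enough reviews. Step 5, applied to the predecessor, shows that the given epoch starts settled. Steps 4 and 5 then show that, except with probability $e^{-cL^2}$:

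- the epoch costs $O(L^{16}T^{1/3})$;
- after routing, the nearest home always has a fitting label.

Let $\mathcal N$ be the set of routing dates, and let $\hat q_n$ be the label of the home nearest to $T\bar X_{n-1}$, defined arbitrarily in the initial epochs or when there is no review. Each epoch contributes $O(T/L)$ dates to $\mathcal N$. The Borel–Cantelli lemma gives (a).

Since $e_n$ is bounded, failures contribute at most $CTe^{-cL^2}$ to the expected cost of an epoch. Summing over epochs gives
$$\sum_{n\le N}\mathbb Ee_n^2\le CN^{1/3}\log^{16}N.$$
The second bound in (A.3) gives (c). The first bound and the Cauchy–Schwarz inequality give (b). ∎

### Proof of Theorem 2

Write $\psi=x^*$ on $J$. Then $m(q)=x^*-q$, so (A.2) gives
$$|p(q)-p(q')|\ge c|q-q'|,\qquad q,q'\in J.\tag{A.9}$$
After shrinking $J$, we may assume that $p$ is bounded away from $0$ and $1$ on it.

Fix a small $\eta>0$, and put $\epsilon=\eta N^{-1/3}$ and $t=\lceil\eta N^{2/3}\rceil$. Suppose that $\mathscr L_q(N)\le N\epsilon^2$ for all $q\in J$. Constants below do not depend on $\eta$ or on the rule, and $N$ is large given $\eta$.

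**Step 1. The average must lie in a small set.** Choose $n$ independently and uniformly among the integers in $[N/2,N)$. By (A.4),
$$\mathbb Ed_{n-j}\le C\epsilon,\qquad -1\le j<t.\tag{A.10}$$
The variable $d_{n+1}$ is a function $d_{n+1}(\bar X_n,q)$ of the observed average and the quality. By (A.5), (A.10), and Markov's inequality, there is a constant $C_1$ such that, for each $q\in J$, with probability at least $1/2$,
$$\bar X_n\in E_{n,q}:=\{x:\ |x-x^*|\le C_1\epsilon,\ d_{n+1}(x,q)\le C_1\epsilon\}.$$

The triangle inequality gives $d_{n+1}(x,q)+d_{n+1}(x,q')\ge|p(q)-p(q')|$. By (A.9), a given $x$ belongs to $E_{n,q}$ only for $q$ in a set of diameter $O(\epsilon)$. Writing $|\cdot|$ for Lebesgue measure, we obtain, for every $n$,
$$\int_J|E_{n,q}|\,dq\le C\epsilon^2.\tag{A.11}$$

**Step 2. Fully informed customers spread the average.** Fix $q\in J$. Let $(S_j^*,B_j^*)$ be the increment of $(S,B)$ produced by $j$ fully informed customers. For a Borel set $E$, define
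$$\phi_j(S,B)=\mathbb P\Big\{B+B_j^*\ge1,\ \ x^*+\frac{S+S_j^*}{B+B_j^*}\in E\Big\}.$$
We claim that
$$\phi_j(S,B)\le\frac{C(1+N|E|)}{\sqrt{j+1}}\quad\text{if }B+j\le N,\tag{A.12}$$
$$|\phi_j(S+y,B+1)-\phi_j(S,B)|\le\frac C{\sqrt{j+1}}\quad\text{if }|y|\le R.\tag{A.13}$$

By (A.1), a buyer's taste is a mixture that puts a fixed positive weight on a uniform law of fixed width. Condition on who buys, on the shocks, on which tastes come from the uniform component, and on the other tastes. Then $S_j^*$ is a constant plus a sum of $\nu$ independent uniforms. The number $\nu$ is binomial with success probability at least $c$, so $\mathbb E(\nu+1)^{-1/2}\le C/\sqrt{j+1}$.

For $\nu\ge1$, this sum has a unimodal density bounded by $C/\sqrt\nu$. This proves (A.12). It also shows that a bounded shift of $S_j^*$ changes the law of $(S_j^*,B_j^*)$ by at most $C/\sqrt{j+1}$ in total variation.

Adding one independent fully informed review changes that law by at most the total variation distance between $B_j^*$ and $B_j^*+1$. This is at most $C/\sqrt{j+1}$, since $B_j^*$ is binomial with parameter bounded away from $0$ and $1$. Replacing the contribution of the extra review by $y$ is a bounded shift. This proves (A.13).

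**Step 3. Replacing the last $t$ customers.** For fixed $n$, telescoping gives
$$\mathbb P\{\bar X_n\in E\}=\mathbb E\phi_t(S_{n-t},B_{n-t})+\sum_{j=0}^{t-1}\mathbb E\big[\phi_j(S_{n-j},B_{n-j})-\phi_{j+1}(S_{n-j-1},B_{n-j-1})\big].$$
The $j$th summand compares the actual decision of customer $n-j$ with her fully informed decision. If they differ, the resulting pairs $(S,B)$ differ by $\pm(Y_{n-j}-x^*,1)$. By (A.13), the summand is at most $C\,\mathbb Ed_{n-j}/\sqrt{j+1}$.

Take $E=E_{n,q}$ and average over $n$. By Step 1, (A.10), and (A.12), for every $q\in J$,
$$\frac12\le\frac{C(1+N\,\mathbb E|E_{n,q}|)}{\sqrt t}+C\epsilon\sqrt t.$$
Integrating over $J$ and using (A.11), we obtain
$$\frac12\le\frac{C(1+N\epsilon^2)}{\sqrt t}+C\epsilon\sqrt t\le C\eta^{3/2}+o(1).$$
This is impossible for small $\eta$ and large $N$. Hence $\sup_{q\in J}\mathscr L_q(N)>\eta^2N^{1/3}$. ∎

## References

Acemoglu D, Makhdoumi A, Malekian A, Ozdaglar A (2022) Learning from reviews: The selection effect and the speed of learning. *Econometrica* 90(6):2857–2899.

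Besbes O, Scarsini M (2018) On information distortions in online ratings. *Oper. Res.* 66(3):597–610.

Boursier E, Perchet V, Scarsini M (2020) Social learning in non-stationary environments. arXiv:2007.09996.

Chen N, Li A, Talluri K (2021) Reviews and self-selection bias with operational implications. *Management Sci.* 67(12):7472–7492.

Cover TM (1969) Hypothesis testing with finite statistics. *Ann. Math. Statist.* 40(3):828–835.

Crapis D, Ifrach B, Maglaras C, Scarsini M (2017) Monopoly pricing in the presence of social learning. *Management Sci.* 63(11):3586–3608.

Drakopoulos K, Ozdaglar A, Tsitsiklis JN (2013) On learning with finite memory. *IEEE Trans. Inform. Theory* 59(10):6859–6872.

Hajek B (1982) Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14(3):502–525.

Hellman ME, Cover TM (1970) Learning with finite memory. *Ann. Math. Statist.* 41(3):765–782.

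Ifrach B, Maglaras C, Scarsini M, Zseleva A (2019) Bayesian social learning from consumer reviews. *Oper. Res.* 67(5):1209–1221.

Knuth DE (1998) *The Art of Computer Programming, Vol. 3: Sorting and Searching*, 2nd ed. (Addison-Wesley, Reading, MA).

Lindner M, Strang G (2013) The main diagonal of a permutation matrix. *Linear Algebra Appl.* 439(3):524–537.
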